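\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,algorithm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\Rn}{\mathbb{R}^n}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prox}{\operatorname{Prox}}

\begin{document}

\title{The Exact Approximation Threshold for $\ell_0$-Regularized Optimization Problems with Box Constraint}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how well $f(x)+\lambda\|x\|_0$ can be minimized over a box when $f$ is nonnegative, $L$-smooth and $\ell$-strongly convex with $\ell\ge0$. The best approximation ratio has a closed form that does not involve the dimension. For example, if $\ell=0$ and the box has half-width $R\sqrt{2\lambda/L}$ with $R\ge1$, it equals $4R^2/(4R-1)$. The ratio is attained by a convex relaxation followed by one hard thresholding step, and hence by a $\tau$-stationary point. Any fixed improvement requires exponentially many queries, even with derivatives of all orders, and is NP-hard for explicit losses. For $\ell=0$, a suitable elastic net reaches the threshold up to a factor $1+\epsilon$ with $O((1+\sqrt R)\log(2/\epsilon))$ gradient evaluations, and the order $\sqrt R$ is optimal.
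\end{abstract}

\section{Introduction}
In signal recovery, imaging and regression, a sparse unknown often comes with bounds on its entries. This leads to the problem
\begin{align}\label{P}
\phi^*:=\min_{x\in\Rn}\ \phi(x):=f(x)+\lambda\|x\|_0\quad\mbox{s.t.}\quad x\in\Omega:=\{x\mid -l\le x\le u\},
\end{align}
where $\lambda>0$ and $l,u$ are positive vectors. We assume that $f:\Rn\to[0,\infty)$ is differentiable and that, for some $0\le\ell<L$,
\begin{align}\label{class}
\tfrac{\ell}{2}\|y-x\|^2\le f(y)-f(x)-\langle\nabla f(x),y-x\rangle\le\tfrac L2\|y-x\|^2,\quad\forall\,x,y\in\Rn .
\end{align}
A loss that is only bounded below can be shifted, and our methods do not need to know the shift. We work with the cube $l_i=u_i=\sqrt a$ and treat general boxes in Remark \ref{rem-box}.

Local methods for \eqref{P} include proximal iterative hard thresholding (PIHT, \cite{Lu}) and the subspace Newton's method of Ye and Li (BNL0R, \cite{YL}), which extends the unconstrained method of \cite{ZPX}. They seek a $\tau$-stationary point, that is, a fixed point of the proximal gradient map with step $\tau$. Three thresholds for $\tau$ occur in \cite{YL}. The method operates with $\tau<a/(2\lambda)$. Global minimizers are $\tau$-stationary when $\tau<1/L$. Conversely, $\tau$-stationary points are global minimizers when $\tau>1/\ell$. Since the method uses $\tau<1/L$, these facts do not compare the value it reaches with $\phi^*$.

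Global guarantees have mostly been studied in other forms. Without a box, sparse regression is hard to solve and to approximate \cite{Nat,FKT}. Bicriteria algorithms enlarge the support by a factor of the order of the restricted condition number \cite{AS}, and this dependence is essentially optimal under a small-set expansion hypothesis \cite{LMW}. Other bounds depend on the rank or the number of rows of the data matrix \cite{AAE,YiLi}, including those for the cube in \cite{BHW}. The closest dimension-free tool that we know is Maurey's sampling argument (see \cite{SSZ}). Applied coordinatewise to the $\ell_1$ relaxation of \eqref{P}, it gives the ratio $2R$ for $R\ge1$, with $R$ as in \eqref{rho} below. We are not aware of a sharp ratio for \eqref{P}.

This raises the following question: \emph{how good a $\tau$-stationary point can be computed, and how much does the box help?} We show that the three thresholds of \cite{YL} determine the answer. Put $R^2:=La/(2\lambda)$, $q:=\ell/L$ and
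\begin{align}\label{rho}
\rho=\rho(R,q):=
\begin{cases}
\dfrac{(1+R^2)^2}{1+2R^2+qR^4}, & \mbox{if } \dfrac a{2\lambda}\le\dfrac1L,\\[3mm]
\dfrac{4R^2(1-q)}{4R^2(1-q)-(2R-1-qR^2)^2}, & \mbox{if } \dfrac1L\le\dfrac a{2\lambda}\le\dfrac1\ell,\\[3mm]
\dfrac{1+\sqrt{L/\ell}}{2}, & \mbox{if } \dfrac1\ell\le\dfrac a{2\lambda},
\end{cases}
\end{align}
with $1/0=\infty$. Then $\rho$ is the exact approximation threshold. In particular, the box improves the threshold precisely when $a/(2\lambda)<1/\ell$.

The paper makes three contributions. Firstly, we prove that the known perspective relaxation \cite{PWE,DCL}, followed by one PIHT step, has ratio $\rho$ (Theorem \ref{thm-up}). Secondly, we prove that the ratio $\rho-\epsilon$ needs exponentially many queries (Theorem \ref{thm-exp}) and is NP-hard (Theorem \ref{thm-np}). The query bound is unconditional and covers Newton-type methods. Thirdly, for $\ell=0$ we construct an elastic net with the same ratio. It yields a linear rate and an optimal dependence on $R$ (Theorems \ref{thm-fast} and \ref{thm-sqrt}). For the subclass of least squares losses, we locate the threshold only within a factor $2$.

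Section 2 studies the Moreau envelope of the penalty. Section 3 presents two methods, which are analyzed in Section 4. Section 5 proves the lower bounds, and Section 6 concludes.

Notations. We write $\|\cdot\|$ for the $\ell_2$ norm, $B(x,r)$ for a closed ball, $\mathbf 1$ for the all-ones vector, $t_+:=\max(t,0)$ and $\mathbb N_m:=\{1,\dots,m\}$. A scalar penalty or envelope applied to a vector means the sum over the entries. After rescaling $x$ by $\sqrt{2\lambda/L}$ and $\phi$ by $2\lambda$, we assume from now on that
\[
L=1,\qquad \ell=q,\qquad \lambda=\tfrac12,\qquad \Omega=[-R,R]^n .
\]
The class of nonnegative functions satisfying \eqref{class} is denoted by $\mathcal F_q$, and $x^*$ is a global minimizer of \eqref{P}.

\section{The envelope of the penalty and its properties}
In this section, we obtain $\rho$ from a scalar inequality and relate it to \eqref{P}.

\subsection{Formulation of the envelopes}
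Let $p(0)=0$, $p(t)=1/2$ for $0<|t|\le R$, and $p(t)=+\infty$ otherwise. Its Moreau envelope is
\[
e(z):=\min_t\big\{\tfrac12(t-z)^2+p(t)\big\}=\tfrac12\min\big\{z^2,\ 1+(|z|-R)_+^2\big\}.
\]
The first branch applies for $|z|\le z_0$ and the second for $|z|\ge z_0$, where $z_0:=1$ if $R\ge1$ and $z_0:=(1+R^2)/(2R)$ if $R\le1$. Since $p(t)\ge t^2/(2R^2)$, and since $e$ is $z_0$-Lipschitz on $[-z_0,z_0]$ and at least $e(z_0)$ outside it, we have
\begin{align}\label{e-low}
e(z)\ge\frac{z^2}{2(1+R^2)},\qquad e(z_0+t)\ge e(z_0)-z_0|t| .
\end{align}
Denote
\[
\bar R:=\min(R,q^{-1/2}),\qquad z_1:=\frac{1+q\bar R^2}{2\bar R},\qquad z_2:=z_1+(1-q)\bar R,
\]
and define the relaxed penalty
\[
p_q(t):=\begin{cases} z_1|t|-qt^2/2, & |t|\le\bar R,\\ 1/2, & \bar R\le|t|\le R,\\ +\infty, & |t|>R.\end{cases}
\]
This is the penalty form of the perspective relaxation. On the box it is an $\ell_1$ penalty for $q=0$ and a minimax concave penalty for $q>0$; see \cite{DCL}.

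We have $z_1\ge q\bar R$, with equality if $\bar R<R$. Hence $p_q(t)+qt^2/2$ is convex, while $p_q$ is concave and nondecreasing on $[0,R]$ with $p_q(R)=1/2$. It follows that
\begin{align}\label{pq}
t^2/(2R^2)\le p_q(t)\le p(t).
\end{align}
Let $e_q(z):=\min_t\{\frac12(t-z)^2+p_q(t)\}$.

\begin{lemma}\label{lem-scalar}
It holds that $z_1<z_0<z_2$ and $e_q\le e\le\rho\,e_q$. Moreover, $e(z_0)=\rho\,e_q(z_0)$, and $e=e_q$ at $z_1$ and $z_2$.
\end{lemma}
\begin{proof}
The inequality $e_q\le e$ follows from \eqref{pq}. By symmetry, let $z\ge0$. The problem defining $e_q(z)$ is strongly convex. Its minimizer is $0$ for $z\le z_1$, is $(z-z_1)/(1-q)$ for $z\in[z_1,z_2]$, and lies in $[\bar R,R]$ for $z\ge z_2$. In the first and last cases $p_q=p$ at the minimizer, so $e_q(z)=e(z)$. In the middle case,
\begin{align}\label{eq-mid}
e_q(z)=\frac{z^2}{2}-\frac{(z-z_1)^2}{2(1-q)} .
\end{align}
Thus $e(z_2)<z_2^2/2$, which gives $z_0<z_2$. In the three cases of \eqref{rho}, the number $\nu:=z_1/z_0$ equals
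\begin{align}\label{nu}
\frac{1+qR^2}{1+R^2},\qquad\frac{1+qR^2}{2R},\qquad\sqrt q,
\end{align}
respectively, and each is less than $1$ in its range.

On $[z_1,z_0]$ the quotient $e_q(z)/e(z)=1-(1-z_1/z)^2/(1-q)$ is decreasing. By \eqref{nu}, its value at $z_0$ is
\begin{align}\label{rho-nu}
1-\frac{(1-\nu)^2}{1-q}=\frac1\rho .
\end{align}
On $[z_0,z_2]$ the function $e$ is convex and $e_q$ is concave. Therefore $e-\rho e_q$ is convex there, and it is nonpositive at both endpoints. This proves $e\le\rho e_q$.
\end{proof}

The lower bounds use the following form of the equality case. Define
\[
\Phi(t):=e(z_0+t)+\frac{q\,t^2}{2(1-q)} .
\]
\begin{lemma}\label{lem-xi}
Let $\xi$ be the random variable with mean zero and values in $\{z_1-z_0,\,z_2-z_0\}$. Then $\E\Phi(\xi)=e(z_0)/\rho$.
\end{lemma}
\begin{proof}
By \eqref{eq-mid}, the function $t\mapsto e_q(z_0+t)+qt^2/(2(1-q))$ is affine between the two values of $\xi$. By Lemma \ref{lem-scalar}, it agrees with $\Phi$ at these values and equals $e(z_0)/\rho$ at $0$.
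\end{proof}

\subsection{Relation to the global minimum}
For $x\in\Rn$, denote
\[
z(x):=x-\nabla f(x),\qquad h(x):=f(x)-\tfrac12\|\nabla f(x)\|^2,\qquad F(x):=f(x)+p_q(x).
\]
Let $x^+\in\Prox_p(z(x))$ be the result of one PIHT step with $\tau=1$. Explicitly, $x_i^+=0$ if $|z_i(x)|\le z_0$, and otherwise $x_i^+$ is the projection of $z_i(x)$ onto $[-R,R]$. The function $h(x)+e(z(x))$ is the forward-backward envelope of \cite{TSP}, and the bounds by $\phi$ in the next lemma are standard.

\begin{lemma}\label{lem-step}
For $f\in\mathcal F_q$ and $x\in\Rn$, we have $h(x)\ge0$ and $\phi(x^+)\le h(x)+e(z(x))$. If $x\in\Omega$, then
\[
h(x)+e(z(x))\le\min\{\phi(x),\ \rho F(x)\}.
\]
\end{lemma}
\begin{proof}
Write $z=z(x)$. The upper bound in \eqref{class} reads
\begin{align}\label{major}
f(y)\le h(x)+\tfrac12\|y-z\|^2,\quad\forall\,y\in\Rn .
\end{align}
The choices $y=z$ and $y=x^+$ give the first two claims. Testing the definitions of $e(z)$ and $e_q(z)$ at $x$ gives $h(x)+e(z)\le\phi(x)$ and $h(x)+e_q(z)\le F(x)$. Finally, $h(x)\ge0$ and Lemma \ref{lem-scalar} give $h(x)+e(z)\le\rho\,(h(x)+e_q(z))$.
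\end{proof}

\section{Relaxation and thresholding methods}
Both methods solve a convex problem approximately and then take one PIHT step. They use FISTA through the following result.

\begin{proposition}[\cite{BT}; {\cite[Theorem 10.34]{Beck}}]\label{pro-fista}
Let $g$ be convex with $1$-Lipschitz gradient, let $P$ be closed, proper and convex, and let $\bar x$ minimize $g+P$. After $k\ge1$ iterations from $x^0$, each using one gradient of $g$ and one proximal map of $P$, FISTA returns $x^k$ with
$(g+P)(x^k)-(g+P)(\bar x)\le2\|x^0-\bar x\|^2/(k+1)^2$.
\end{proposition}

\begin{algorithm}[ht]
\caption{Relaxation and thresholding}\label{alg1}
\textbf{S0.} Choose $k\ge1$ and set $x^0=0$.

\textbf{S1.} Run $k$ iterations of FISTA with $g=f-\frac q2\|\cdot\|^2$ and $P=p_q+\frac q2\|\cdot\|^2$.

\textbf{S2.} Return $\hat x=(x^k)^+$.
\end{algorithm}

In the rest of this section $q=0$. Then $F$ need not be strongly convex, so we replace $p_0$ by an elastic net \cite{ZH}. Denote
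\[
\mu_0:=\frac{\rho}{2R},\qquad t_0:=z_0-\mu_0,\qquad\beta:=\frac{\mu_0}{R},\qquad\alpha:=\mu_0-\beta t_0 .
\]
Let $\psi(t):=\alpha|t|+\beta t^2/2$ for $|t|\le R$, and $\psi(t):=+\infty$ otherwise.

By \eqref{rho-nu}, $\mu_0=\rho z_1=z_0/(2-\nu)$. Hence
\begin{align}\label{t0}
t_0=(1-\nu)\mu_0=\sqrt{1-1/\rho}\;\mu_0 .
\end{align}
This gives $t_0\le z_0/2=1/2$ if $R\ge1$, and $t_0\le z_0-z_1=R/2$ if $R\le1$. In both cases $0<t_0\le R/2$, so $\mu_0/2\le\alpha\le\mu_0$ and
\begin{align}\label{psi}
\beta t^2\le\psi(t)\le3\rho/4,\quad |t|\le R .
\end{align}
The penalty $\psi$ is not a minorant of $p$, so the argument of Lemma \ref{lem-step} does not apply to it. We use its optimality condition instead.

\begin{lemma}\label{lem-net}
Let $z\in\mathbb R$ and $\mu:=z-\Prox_\psi(z)$. Then
\[
e(z)+\mu(w-z)\le\rho\,e(w),\quad\forall\,w\in\mathbb R .
\]
\end{lemma}
\begin{proof}
By symmetry let $z\ge0$, and put $t:=\Prox_\psi(z)$, so that $t,\mu\ge0$. By the definition of $e$,
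\[
\sup_w\{\mu w-\rho e(w)\}=\sup_{s,v}\big\{\mu(s+v)-\tfrac\rho2v^2-\rho p(s)\big\}=\frac{\mu^2}{2\rho}+R(\mu-\mu_0)_+ .
\]
Thus we must show that
\[
C(t,\mu):=e(t+\mu)-\mu(t+\mu)+\frac{\mu^2}{2\rho}+R(\mu-\mu_0)_+\le0 .
\]
As $z=t+\mu$ increases, $(t,\mu)$ follows the graph of $\partial\psi$. It moves from $(0,0)$ to $(0,\alpha)$, then along $\mu=\alpha+\beta t$ until $t=R$, and then along $t=R$. It passes through $(t_0,\mu_0)$ when $z=z_0$.

\textbf{Case 1.} Let $z\le z_0$. Then $\mu\le\mu_0$ and $t\le\mu t_0/\mu_0$. By \eqref{t0}, $C=\frac12\big(t^2-(1-1/\rho)\mu^2\big)\le0$.

\textbf{Case 2.} Let $z\ge z_0$. Then $\mu\ge\mu_0$ and $e(z)=\frac12+\frac12(z-R)_+^2$. On this branch,
\[
\partial_tC=-\min(\mu,R-t),\qquad\partial_\mu C=(R-z)_+-(1-1/\rho)\mu .
\]
If $z\ge R$, both derivatives are nonpositive. If $z<R$, the point lies on the line $\mu=\alpha+\beta t$, and $\partial_tC+\beta\,\partial_\mu C\le-\mu+\beta R\le0$. Hence $C$ is nonincreasing along the graph beyond $z_0$, and Case 1 completes the proof.
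\end{proof}

\begin{algorithm}[ht]
\caption{Elastic net and thresholding ($q=0$)}\label{alg2}
\textbf{S0.} Choose an integer $T\ge1$. Let $S\ge0$ be the least integer with $4^S\beta\ge1$. Set $J=T+S$, $x^0=0$ and $G_0=f+\psi$.

\textbf{S1.} For $s=1,\dots,J$, set $\sigma_s=0$ if $s\le T$ and $\sigma_s=4^{s-T}\beta$ otherwise. Set $G_s=G_{s-1}+\frac{\sigma_s}2\|\cdot-x^{s-1}\|^2$. Obtain $x^s$ by $\lceil16/\sqrt{\beta+\sigma_s}\,\rceil$ iterations of FISTA from $x^{s-1}$, with $g=f$ and $P=G_s-f$.

\textbf{S2.} Return $\hat x=(x^J)^+$.
\end{algorithm}

The last $S$ stages of Algorithm \ref{alg2} use the accumulating regularization of \cite{AZ,LOZ}, which here avoids a factor $\log R$. All proximal maps in both algorithms are separable and explicit.

\section{Approximation analysis}
We begin with the general upper bound.

\begin{theorem}\label{thm-up}
Let $f\in\mathcal F_q$. With $k+1$ gradient evaluations, Algorithm \ref{alg1} returns $\hat x\in\Omega$ such that
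\[
\phi(\hat x)\le\rho\Big(1+\frac{4R^2}{(k+1)^2}\Big)\phi^* .
\]
If PIHT is started from $\hat x$ with any $\tau\in(0,1)$, every accumulation point is $\tau$-stationary and satisfies the same bound.
\end{theorem}
\begin{proof}
Let $\bar x$ minimize $F$. By \eqref{pq}, $F(\bar x)\le\phi^*$ and $\|\bar x\|^2\le2R^2F(\bar x)$. Proposition \ref{pro-fista} gives $F(x^k)\le(1+4R^2/(k+1)^2)\phi^*$, and Lemma \ref{lem-step} gives the bound.

For the PIHT iterates $y^0=\hat x$, $y^{j+1}\in\Prox_{\tau p}(y^j-\tau\nabla f(y^j))$, inequality \eqref{class} yields
\[
\phi(y^{j+1})\le\phi(y^j)-\tfrac12(1/\tau-1)\|y^{j+1}-y^j\|^2 .
\]
Thus $y^{j+1}-y^j\to0$. Since $p$ is lower semicontinuous, the graph of $\Prox_{\tau p}$ is closed. Hence every accumulation point is $\tau$-stationary, and its value is at most $\phi(\hat x)$.
\end{proof}

\begin{theorem}\label{thm-fast}
Let $f\in\mathcal F_0$ and $\rho=\rho(R,0)$. With $O(T(1+\sqrt R))$ gradient evaluations, where the constant is absolute, Algorithm \ref{alg2} returns $\hat x\in\Omega$ such that
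\[
\phi(\hat x)\le\rho\,(1+81\cdot8^{-T})\,\phi^* .
\]
\end{theorem}
\begin{proof}
Denote $r(x):=x-\Prox_\psi(z(x))$. We first show that
\begin{align}\label{resid}
\phi(x^+)\le\rho\,\phi^*+\|r(x)\|\,\|x-x^*\|,\quad\forall\,x\in\Rn .
\end{align}
Put $z=z(x)$, $w=z(x^*)$ and $\mu=z-\Prox_\psi(z)$, so that $\nabla f(x)=r(x)-\mu$. For a convex $1$-smooth function, the map $z(\cdot)$ is nonexpansive and
\[
f(x^*)\ge f(x)+\langle\nabla f(x),x^*-x\rangle+\tfrac12\|\nabla f(x^*)-\nabla f(x)\|^2
\]
(see \cite[Theorem 5.8]{Beck}). This inequality rearranges to $h(x)\le h(x^*)+\langle\nabla f(x),z-w\rangle$. By Lemmas \ref{lem-step} and \ref{lem-net},
\begin{align*}
\phi(x^+)&\le h(x^*)+e(z)+\langle\mu,w-z\rangle+\langle r(x),z-w\rangle\\
&\le h(x^*)+\rho\,e(w)+\|r(x)\|\,\|x-x^*\| .
\end{align*}
Since $h(x^*)\ge0$ and $h(x^*)+e(w)\le\phi^*$, this proves \eqref{resid}.

Next, let $\bar x^s$ minimize $G_s$ and put $d_s:=\|x^s-\bar x^s\|$. Adding a quadratic centered at $x^{s-1}$ cannot move the minimizer farther from $x^{s-1}$, so $\|\bar x^s-x^{s-1}\|\le d_{s-1}$. As $G_s$ is $(\beta+\sigma_s)$-strongly convex, Proposition \ref{pro-fista} gives $d_s\le d_{s-1}/8$. By the triangle inequality,
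\[
\|\bar x^J-x^{s-1}\|\le d_{s-1}+2\sum_{j=s}^Jd_j\le2d_{s-1},\qquad\|x^J\|\le2d_0 .
\]
The vector $v:=-\sum_s\sigma_s(\bar x^J-x^{s-1})$ belongs to $\partial G_0(\bar x^J)$, and
\[
\|v\|\le\sum_{j\ge1}4^j\beta\cdot2\cdot8^{1-T-j}d_0=16\beta\,8^{-T}d_0 .
\]
Since $\bar x^J=\Prox_\psi(z(\bar x^J)+v)$, we have $\|r(\bar x^J)\|\le\|v\|$. The map $r$ is $2$-Lipschitz and $d_J\le\beta\,8^{-T}d_0$. Therefore $\|r(x^J)\|\le18\beta\,8^{-T}d_0$.

By \eqref{psi}, $\beta d_0^2\le G_0(\bar x^0)\le G_0(x^*)\le\frac32\rho\phi^*$, that is, $d_0^2\le3R^2\phi^*$. Also $\|x^*\|^2\le2R^2\phi^*$. Consequently,
\[
\|r(x^J)\|\,\|x^J-x^*\|\le18\beta\,8^{-T}\cdot9R^2\phi^*=81\rho\,8^{-T}\phi^*,
\]
and \eqref{resid} gives the bound.

Finally, $\rho\ge R$ implies $1/\beta\le2R$. So there are at most $16(T+1)\sqrt{2R}+T+S+1$ gradient evaluations, where $S=O(\log(2+R))$.
\end{proof}

\begin{remark}\label{rem-box}
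Both theorems hold for a general box, with $R$ the largest rescaled bound. Define $p$, $p_q$ and $\psi$ on each half-axis using the bound of that half-axis. Proximal maps preserve signs, so Lemma \ref{lem-scalar} applies on each half-axis. So does Lemma \ref{lem-net}, and its case $zw<0$ follows from the case $w=0$. By \eqref{nu} and \eqref{rho-nu}, $\rho$ is nondecreasing in $R$, and by \eqref{rho}, $\rho(R,0)/R^2$ is nonincreasing. Hence \eqref{pq}, \eqref{psi} and the $\beta$-strong convexity of $\psi$ hold with the constants of the largest bound.
\end{remark}

\begin{remark}
The starting point matters. By \eqref{major} at $x=x^*$, $y=0$, together with \eqref{e-low} and Lemma \ref{lem-step}, we have $\phi(0)\le(1+R^2)\phi^*$. For PIHT started from $0$, the order $R^2$ is sharp. Indeed, let $\tau\in(0,1)$ with $\tau R^2>4$, and let $N$ be the largest integer below $\tau R^2/4$. Take the unit vector $c=(1,N^{-1/2},\dots,N^{-1/2})/\sqrt2\in\mathbb R^{N+1}$ and $f(x)=\frac12(\langle c,x\rangle-R/\sqrt2)^2$. The iterates are $(1-(1-\tau)^k)Rc/\sqrt2$, because for $k\ge1$ all their entries lie in $(\sqrt\tau,R)$. The limit has value $(N+1)/2$, while $\phi(R,0,\dots,0)=1/2$. The ratio is therefore at least $\tau R^2/4$.
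\end{remark}

\section{Lower bounds}
For a nonempty closed convex set $K\subseteq\Rn$, write $y:=x-z_0\mathbf 1$ and define
\begin{align}\label{fK}
f_K(x)&:=\min_{w\in K}\Big\{\frac12\|y-w\|^2+\frac{q\|w\|^2}{2(1-q)}\Big\}
=\frac q2\|y\|^2+\frac{\operatorname{dist}^2((1-q)y,K)}{2(1-q)} .
\end{align}
The second expression shows that $f_K\in\mathcal F_q$. Exchanging the minimizations over $x$ and $w$ in the first gives
\begin{align}\label{valueK}
\min_{x}\{f_K(x)+p(x)\}=\min_{w\in K}\Phi(w).
\end{align}
We will hide in $K$ a vector whose entries are distributed like $\xi$, so that an algorithm can only use points near $0$. This is in the spirit of symmetry gap arguments for submodular maximization \cite{Von}.

\subsection{Query complexity}
An algorithm may be randomized, knows $n,R,q$, and has unlimited computing power. A \emph{query} at any $x\in\Rn$ returns the restriction of $f$ to $B(x,1)$, and thus all derivatives at $x$. The output is a point $\hat x\in\Omega$.

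For $f\in\mathcal F_q$, let $\tilde f$ be its convolution with a fixed smooth even probability density supported in $B(0,1)$. Then $\tilde f\in\mathcal F_q\cap C^\infty$ and $f\le\tilde f\le f+\frac12$. A query of $\tilde f$ at $x$ depends only on $f$ restricted to $B(x,2)$.

\begin{theorem}\label{thm-exp}
For $R>0$, $q\in[0,1)$ and $\epsilon>0$, there is $c>0$ such that the following holds for all large $n$. For every algorithm making at most $e^{cn}$ queries, there is $f\in\mathcal F_q\cap C^\infty$ on which $\phi(\hat x)\ge(\rho-\epsilon)\phi^*$ with probability at least $1-e^{-cn}$.
\end{theorem}
\begin{proof}
Fix a small $\delta>0$ and put $r=\delta\sqrt n$. Let $w$ have independent entries distributed as $\xi$. They lie in an interval of length $z_2-z_1\le R$ that contains $0$. Set $K_0=B(0,r)$ and $K_w=\operatorname{conv}(K_0\cup\{w\})$.

Call $x$ \emph{blind} if $\langle w,y\rangle\le r\|y\|/2$, where $y=x-z_0\mathbf 1$. By Hoeffding's inequality, a fixed $x$ fails to be blind with probability at most $\exp(-\delta^2n/(2R^2))$.

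We claim that $f_{K_w}=f_{K_0}$ on $B(x,2)$ if $x$ is blind and $n$ is large. Let $\|y'-y\|\le2$. If $(1-q)\|y'\|\le r$, the distance in \eqref{fK} vanishes for both sets. Otherwise $\|y'\|>r$, and once $r+2R\sqrt n\le r^2/2$ we have
\[
\langle w,y'\rangle\le\tfrac r2(\|y'\|+2)+2R\sqrt n\le r\|y'\| .
\]
Then $K_0\subseteq K_w\subseteq\{v\mid\langle v,y'\rangle\le r\|y'\|\}$, so both distances equal $(1-q)\|y'\|-r$. This proves the claim.

Fix the random choices of the algorithm and run it on $\tilde f_{K_0}$. Its queries and its output do not depend on $w$. They are all blind except with probability $(e^{cn}+1)\exp(-\delta^2n/(2R^2))$. When they are, the run on $f=\tilde f_{K_w}$ is the same. By the claim, \eqref{valueK} and \eqref{e-low}, its output satisfies
\[
\phi(\hat x)\ge f_{K_0}(\hat x)+p(\hat x)\ge\min_{\|v\|\le r}\Phi(v)\ge n\,(e(z_0)-z_0\delta).
\]
On the other hand, by \eqref{valueK}, Lemma \ref{lem-xi} and Hoeffding's inequality,
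\[
\phi^*\le\Phi(w)+\tfrac12\le n\,(e(z_0)/\rho+\delta)
\]
except with exponentially small probability. Choose $\delta$ and then $c$ small enough. Averaging over $w$ gives a single function with the stated property.
\end{proof}

The next theorem adapts the smoothed maximum construction of \cite{GN}. For $R\ge1$, it implies that even the ratio $2\rho(R,0)\le8R/3$ requires $k+1\ge\sqrt R/9$. Thus the order $\sqrt R$ in Theorem \ref{thm-fast} is optimal.

\begin{theorem}\label{thm-sqrt}
For $R>0$ and $k\ge1$, there is $n$ with the following property. For every algorithm making $k$ queries, there is $f\in\mathcal F_0\cap C^\infty$ on which, with probability at least $0.9$,
\[
\phi(\hat x)\ge\frac{R^2}{26(k+1)^2}\,\phi^* .
\]
\end{theorem}
\begin{proof}
Put $m=k+1$ and $n=md$ with $d$ large, and split the coordinates into $m$ blocks of size $d$. Let $v_j$ have independent uniform entries $\pm d^{-1/2}$ on block $j$ and zeros elsewhere. Set $D=R\sqrt d$, $\eta=D/(20m)$, $c_j=1-(j-1)/(2m)$, and
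\begin{align*}
N_t(z)&:=\max\Big\{0,\ 2\|z\|-2R\sqrt n,\ \max_{j\le t}\,(c_jD-\langle v_j,z\rangle)\Big\},\\
f_t(x)&:=\min_z\big\{\eta N_t(z)+\tfrac12\|z-x\|^2\big\}\in\mathcal F_0 .
\end{align*}
Since $N_t$ is $2$-Lipschitz, the minimum is attained in $B(x,2\eta)$ and $f_t\ge\eta N_t-2\eta^2$. Take $f=\tilde f_m$. The function $N_m$ vanishes at $D\sum_jv_j\in\Omega$, so $\phi^*\le(n+1)/2$.

Call $x$ \emph{$t$-blind} if $\|x\|>5R\sqrt n$, or if $|\langle v_j,x\rangle|\le D/(10m)$ for all $j\ge t$. For such $x$ and large $d$, we have $N_m=N_t$ on $B(x,2\eta+2)$. In the first case, the norm term dominates on this ball. In the second case, term $t$ dominates all later terms because $D/(2m)>2\,(D/(10m)+2\eta+2)$.

Fix the random choices of the algorithm, answer its $t$-th query $x^t$ with $\tilde f_t$, and call the output $x^m$. Then $x^t$ depends only on $v_1,\dots,v_{t-1}$. By Hoeffding's inequality, every $x^t$ is $t$-blind with probability tending to $1$ as $d\to\infty$, uniformly over algorithms. In that event, this run coincides with the run on $f$. Since $x^m\in\Omega$, we then have $N_m(x^m)\ge D/2$, and so
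\[
\phi(x^m)\ge\eta D/2-2\eta^2\ge\frac{R^2n}{50m^2}.
\]
Comparing with $\phi^*\le(n+1)/2$ and averaging over the $v_j$ completes the proof.
\end{proof}

\subsection{NP-hardness}
We now show that an explicit description of $f$ does not help. We use the reduction framework of Guruswami, Raghavendra, Saket and Wu \cite{GRSW}, in the form given by Bri\"et, Regev and Saket \cite{BRS}.

A Smooth Label Cover instance consists of a regular graph $(V,\mathcal E)$ and a map $\pi_{\varepsilon v}:\mathbb N_M\to\mathbb N_{M'}$ for each edge $\varepsilon$ and each endpoint $v$ of $\varepsilon$. A labeling $\Lambda:V\to\mathbb N_M$ satisfies $\varepsilon=(v,v')$ if $\pi_{\varepsilon v}(\Lambda(v))=\pi_{\varepsilon v'}(\Lambda(v'))$.

\begin{proposition}[\cite{GRSW}; {\cite[Theorem 2.1]{BRS}}]\label{pro-slc}
For $\zeta,\gamma>0$ there are integers $M,M'$ depending on $(\zeta,\gamma)$, and $t$ depending only on $\zeta$, such that it is NP-hard to distinguish instances in which some labeling satisfies all edges (YES) from instances in which every labeling satisfies less than a $\zeta$-fraction (NO). This holds for instances with the following properties.
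\begin{enumerate}
\item[(a)] For each $v$ and $i\ne j$, at most a $\gamma$-fraction of the edges $\varepsilon$ at $v$ have $\pi_{\varepsilon v}(i)=\pi_{\varepsilon v}(j)$.
\item[(b)] Every preimage $\pi_{\varepsilon v}^{-1}(j)$ has at most $t$ elements.
\item[(c)] For every $\delta>0$, any $\delta|V|$ vertices span at least $(\delta^2/2)|\mathcal E|$ edges.
\end{enumerate}
\end{proposition}

Let $\mathcal H$ be the space of all $y=(y_v)_{v\in V}$, $y_v\in\mathbb R^M$, such that
\begin{align}\label{H}
\sum_{i\in\pi_{\varepsilon v}^{-1}(j)}y_{v,i}=\sum_{i\in\pi_{\varepsilon v'}^{-1}(j)}y_{v',i},\quad\forall\,\varepsilon=(v,v'),\ j\in\mathbb N_{M'} .
\end{align}
The following lemma is the decoding step of \cite[Section 3.3]{BRS}. We include the proof in the form that we need.

\begin{lemma}\label{lem-decode}
For $\delta\in(0,1)$ and $B\ge1$, there are $\zeta,\gamma$ such that in a NO instance every $y\in\mathcal H$ has fewer than $\delta|V|$ vertices with $\|y_v\|\le B$ and $\|y_v\|_\infty\ge\delta$.
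\end{lemma}
\begin{proof}
Take $\zeta=\delta^6/(64B^4)$, then $Q=16t^2B^2/\delta^2$ and $\gamma=\delta^2/(4Q^2)$. Suppose that the set $V'$ of such vertices has at least $\delta|V|$ elements. For $v\in V'$, the set $I_v:=\{i\mid|y_{v,i}|\ge\delta/(4t)\}$ has at most $Q$ elements. By (a), at most $\gamma Q^2|\mathcal E|$ edges $\varepsilon$ have an endpoint $v\in V'$ at which $\pi_{\varepsilon v}$ is not injective on $I_v$. By (c), at least $\delta^2|\mathcal E|/4$ edges inside $V'$ remain.

For a remaining edge $\varepsilon=(v,v')$, choose $i$ with $|y_{v,i}|\ge\delta$ and put $j=\pi_{\varepsilon v}(i)$. By (b) and injectivity, the left side of \eqref{H} has modulus at least $3\delta/4$. On the right side, at most one index lies in $I_{v'}$ and the others contribute at most $\delta/4$. So some $i'\in\pi_{\varepsilon v'}^{-1}(j)$ has $|y_{v',i'}|\ge\delta/2$.

Now label each $v\in V'$ independently and uniformly from $\{i\mid|y_{v,i}|\ge\delta/2\}$, a set of at most $4B^2/\delta^2$ elements. The expected fraction of satisfied edges is at least $\zeta$, which is a contradiction.
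\end{proof}

Let $Z$ be a standard normal variable, and denote
\[
\theta:=\inf_{s\ge0}\ \E\,e(z_0+sZ)/e(z_0).
\]
Since $e$ is nondecreasing on $[0,\infty)$, we have $\theta\ge1/2$.

\begin{theorem}\label{thm-np}
Fix rational $R>0$ and $q\in[0,1)$, and let $\epsilon>0$.
\begin{enumerate}
\item[(i)] It is NP-hard to approximate $\phi^*$ within the factor $\rho(R,q)-\epsilon$ for $f=f_K$, where $K$ is a rational linear image of a polytope given by rational inequalities.
\item[(ii)] It is NP-hard to approximate $\phi^*$ within the factor $\theta\rho(R,0)-\epsilon$ for $f(x)=\frac12\|Ax-b\|^2$, where $A$ is a rational orthogonal projector. Moreover, $\theta\rho(R,0)>1$.
\end{enumerate}
\end{theorem}
\begin{proof}
Fix a small $\eta>0$. By Lemma \ref{lem-xi} and continuity, there is a two-point variable $\xi'$ with rational values, mean zero, variance $\sigma^2>0$ and $\E\Phi(\xi')\le e(z_0)/\rho+\eta$. Its probabilities are rational, so we may view it as a function on some $\mathbb N_D$ with the uniform measure.

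Given a Smooth Label Cover instance, index $n=|V|D^M$ coordinates by $(v,\omega)\in V\times\mathbb N_D^M$, and define the linear map
\[
(Uy)_{v,\omega}:=\sum_{i=1}^My_{v,i}\,\xi'(\omega_i).
\]
Since $D$ and $M$ are constants, it has polynomial size. With independent copies $\xi'_i$ of $\xi'$, we have
\begin{align}\label{avg}
\frac1n\Phi(Uy)=\frac1{|V|}\sum_{v\in V}\E\,\Phi(X_v),\qquad X_v:=\sum_iy_{v,i}\,\xi'_i .
\end{align}
For (i), let $K$ be the image under $U$ of those $y\in\mathcal H$ for which every $y_v$ is a probability vector. For (ii), let $q=0$ and $K=U\mathcal H$. Then $f_K$ has the required form, with $A$ the projector onto $K^\perp$ and $b=z_0A\mathbf 1$.

In a YES instance, let $y_v$ be the unit vector of the label of $v$. Then $Uy\in K$ in both cases, so \eqref{valueK} and \eqref{avg} give
\begin{align}\label{yes}
\phi^*/n\le e(z_0)/\rho+\eta .
\end{align}

(i) In a NO instance, apply Lemma \ref{lem-decode} with $B=1$. For every admissible $y$, more than $(1-\delta)|V|$ vertices have $\|y_v\|_\infty<\delta$. For these, $\|y_v\|^2\le\delta$ and $\E|X_v|\le\sigma\sqrt\delta$. By \eqref{e-low},
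\[
\phi^*/n\ge(1-\delta)\big(e(z_0)-z_0\sigma\sqrt\delta\big).
\]
Comparing with \eqref{yes} for small $\eta$ and $\delta$ proves (i).

(ii) By \eqref{e-low}, there is $B\ge1$ such that $\|y_v\|>B$ implies $\E\Phi(X_v)\ge\theta e(z_0)$. We claim that there is $\delta\in(0,\eta)$, independent of $M$, such that
\[
\|y_v\|\le B,\quad\|y_v\|_\infty<\delta\quad\Longrightarrow\quad\E\Phi(X_v)\ge\theta e(z_0)-\eta .
\]
Otherwise there is a sequence of counterexamples with $\|y_v\|_\infty\to0$ and $\|y_v\|\to s$. By the Lindeberg theorem, $X_v\to s\sigma Z$ in distribution. Since $\Phi$ is continuous and nonnegative, $\liminf\E\Phi(X_v)\ge\theta e(z_0)$, which is a contradiction. Lemma \ref{lem-decode} now gives $\phi^*/n\ge(1-\eta)(\theta e(z_0)-\eta)$ in a NO instance, and \eqref{yes} yields the factor.

Finally, $e_0$ is convex and $e\ge e_0$, with strict inequality near $z_0$. By Jensen's inequality, $\E\,e(z_0+sZ)>e_0(z_0)=e(z_0)/\rho$ for every $s\ge0$. The infimum defining $\theta$ is attained by \eqref{e-low}, so $\theta\rho>1$.
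\end{proof}

\begin{remark}
In (i), a gradient of $f_K$ is obtained from one convex quadratic program. Hence Theorem \ref{thm-up} attains $\rho+\epsilon$ in polynomial time on these same instances.
\end{remark}

\section{Conclusion}
We determined the exact approximation threshold \eqref{rho} of box-constrained $\ell_0$-regularized minimization with a smooth convex loss. Its three regimes correspond to the position of $a/(2\lambda)$ relative to $1/L$ and $1/\ell$. A convex warm start and one thresholding step attain the threshold, and any subsequent descent method keeps the guarantee. Newton steps may speed up the final convergence, but they cannot improve the worst-case ratio on this class. For least squares with $\|A\|\le1$, our bounds place the threshold between $\theta\rho(R,0)\ge\rho(R,0)/2$ and $\rho(R,0)$; its exact value is not determined here.

\begin{thebibliography}{99}
\bibitem{YL} Ye, Y., Li, Q.: Subspace Newton's method for $\ell_0$-regularized optimization problems with box constraint. arXiv:2505.17382 (2025)
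\bibitem{Lu} Lu, Z.: Iterative hard thresholding methods for $\ell_0$ regularized convex cone programming. Math. Program. \textbf{147}, 125--154 (2014)
\bibitem{ZPX} Zhou, S., Pan, L., Xiu, N.: Newton method for $\ell_0$-regularized optimization. Numer. Algorithms (2021)
\bibitem{Nat} Natarajan, B.K.: Sparse approximate solutions to linear systems. SIAM J. Comput. \textbf{24}, 227--234 (1995)
\bibitem{FKT} Foster, D., Karloff, H., Thaler, J.: Variable selection is hard. In: COLT (2015)
\bibitem{AS} Axiotis, K., Sviridenko, M.: Sparse convex optimization via adaptively regularized hard thresholding. J. Mach. Learn. Res. \textbf{22} (2021)
\bibitem{LMW} Lin, H., Mirrokni, V., Woodruff, D.P.: The condition-number barrier in sparse least squares. arXiv:2608.02588 (2026)
\bibitem{AAE} Askari, A., d'Aspremont, A., El Ghaoui, L.: Approximation bounds for sparse programs. arXiv:2102.06742 (2021)
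\bibitem{YiLi} Yi, S., Li, Y.: Relax-and-sparsify approximation algorithms for sparse ridge regression. arXiv:2611.19738 (2026)
\bibitem{BHW} Bruckmeier, S., Hunkenschr\"oder, C., Weismantel, R.: Sparse approximation over the cube. arXiv:2210.02738 (2022)
\bibitem{SSZ} Shalev-Shwartz, S., Srebro, N., Zhang, T.: Trading accuracy for sparsity in optimization problems with sparsity constraints. SIAM J. Optim. \textbf{20}, 2807--2832 (2010)
\bibitem{PWE} Pilanci, M., Wainwright, M.J., El Ghaoui, L.: Sparse learning via Boolean relaxations. Math. Program. \textbf{151}, 63--87 (2015)
\bibitem{DCL} Dong, H., Chen, K., Linderoth, J.: Regularization vs.\ relaxation: a conic optimization perspective of statistical variable selection. arXiv:1510.06083 (2015)
\bibitem{TSP} Themelis, A., Stella, L., Patrinos, P.: Forward-backward envelope for the sum of two nonconvex functions: further properties and nonmonotone linesearch algorithms. SIAM J. Optim. \textbf{28}, 2274--2303 (2018)
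\bibitem{BT} Beck, A., Teboulle, M.: A fast iterative shrinkage-thresholding algorithm for linear inverse problems. SIAM J. Imaging Sci. \textbf{2}, 183--202 (2009)
\bibitem{Beck} Beck, A.: First-Order Methods in Optimization. SIAM (2017)
\bibitem{ZH} Zou, H., Hastie, T.: Regularization and variable selection via the elastic net. J. R. Stat. Soc. B \textbf{67}, 301--320 (2005)
\bibitem{AZ} Allen-Zhu, Z.: How to make the gradients small stochastically: even faster convex and nonconvex SGD. In: NeurIPS (2018)
\bibitem{LOZ} Lan, G., Ouyang, Y., Zhang, Z.: Optimal and parameter-free gradient minimization methods for convex and nonconvex optimization. arXiv:2310.12139 (2023)
\bibitem{Von} Vondr\'ak, J.: Symmetry and approximability of submodular maximization problems. SIAM J. Comput. \textbf{42}, 265--304 (2013)
\bibitem{GN} Guzm\'an, C., Nemirovski, A.: On lower complexity bounds for large-scale smooth convex optimization. J. Complexity \textbf{31}, 1--14 (2015)
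\bibitem{GRSW} Guruswami, V., Raghavendra, P., Saket, R., Wu, Y.: Bypassing UGC from some optimal geometric inapproximability results. In: SODA (2012)
\bibitem{BRS} Bri\"et, J., Regev, O., Saket, R.: Tight hardness of the non-commutative Grothendieck problem. Theory Comput. \textbf{13} (2017). Numbering as in arXiv:1412.4413
\end{thebibliography}

\end{document}
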